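# Repeated interactions in discrete marginal models are either redundant or topologically singular

Claude

*Autonomous unpublished manuscript*

**Abstract.** A list of conditional independencies for discrete variables may set the same log-linear interaction to zero in several marginal distributions. The constraints are then degenerate at the uniform distribution, which by itself does not make the model singular. We prove the following alternative for every list of hierarchical log-linear models on marginals, with any numbers of categories. Either the repeated constraints are redundant near complete independence, or the model is singular at every completely independent distribution. In the second case the likelihood ratio statistic has no chi-squared limit at any of these distributions, and the model is not even a topological manifold. The proof of the last fact uses fixed point theory for group actions. When the marginals are tree-like, a combinatorial algorithm decides smoothness on the whole parameter space. An example shows that, in general, smoothness depends on the numbers of categories.

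## 1. Introduction

The usual way to show that a discrete conditional independence model is smooth is to write it through zero restrictions on a hierarchical and complete marginal log-linear parameterization (Bergsma and Rudas, 2002). Conditions under which this can be done were given by Rudas et al. (2010) and Forcina et al. (2010), and for a class of chain graphs by Nicolussi and Colombi (2017). Forcina (2012) and Evans (2015) extended the method to some non-hierarchical parameterizations, and Ghosh and Vellaisamy (2017) related it to collapsibility. All of these are sufficient conditions.

Much less is known in the other direction. By Theorem 3 of Bergsma and Rudas (2002), two copies of an interaction, computed in different marginals, have linearly dependent differentials at the uniform distribution. Colombi and Forcina (2014) stress that this concerns the equations rather than the set they define: the equation $x^2+y^2=0$ is degenerate, yet it defines a line in three-dimensional space. They argue from the behaviour of a reconstruction algorithm that models with repeated interactions are nevertheless non-smooth, and they propose context specific independencies as a remedy. The same principle appears in Evans (2015, Remark 5.6). To our knowledge, the published proofs that such a model is actually singular treat particular cases, such as Example 7 of Bergsma and Rudas (2002) and the chain graphs of Drton (2009a).

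This paper proves the principle in general. Keep one copy of each constrained interaction. If the retained constraints imply the others near the uniform distribution, the model is smooth along the whole locus of complete independence. Otherwise it is singular along the whole locus, and no choice of degrees of freedom restores Wilks' theorem there. Moreover, the model is then not a topological manifold. Thus it cannot behave like a cusp, which a homeomorphic change of parameters would straighten.

The decomposition of the tangent space into interaction spaces is standard, and Evans (2018) used curves along these spaces to find the dimension of latent variable models. Our main additional tool is Borel's formula for the fixed point sets of a group, applied to permutations of the categories.

Section 2 fixes the notation and collects the results that we use. Section 3 presents some examples, proves the alternative and derives its consequences for the context specific remedy. Section 4 gives combinatorial criteria. Proofs of the lemmas are in the Appendix.

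## 2. Notations and preliminary results

Let $V=\{1,\dots,d\}$ and let $X_j$ take values in $\{0,\dots,r_j\}$. We assume $r_j\ge1$, except in one induction where constant variables are allowed. Put $r_I=\prod_{j\in I}r_j$, and write $124$ for $\{1,2,4\}$.

Let $\Pi$ be the set of strictly positive distributions, $\mathcal E\subseteq\Pi$ the set of product distributions, and $\upsilon$ the uniform distribution. The marginal of $p$ on $M\subseteq V$ is $p_M$. A subset of $\Pi$ is *smooth at* $p$ if it is an embedded $C^1$ submanifold near $p$.

### 2.1. Marginal log-linear interactions

For $\pi\in\mathcal E$, let $W_I(\pi)$ be the space of functions of $x_I$ whose $\pi_j$-average over $x_j$ is zero for each $j\in I$. It has dimension $r_I$, and $L^2(\pi)$ is the orthogonal sum of these spaces over $I\subseteq V$. Let $Q_I$ be the orthogonal projector of $L^2(\upsilon)$ onto $W_I(\upsilon)$. The interaction $I$ within the marginal $M\supseteq I$ is
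$$\lambda_I^M(p)=Q_I\log p_M .$$

**Definition 1.** A *list* $S$ consists of pairs $(M_t,\mathcal A_t)$, $t=1,\dots,s$, where $M_t\subseteq V$ and $\mathcal A_t$ is an ascending class of subsets of $M_t$, each with at least two elements. Its *model* is
$$\mathcal M=\{p\in\Pi:\ \lambda_I^{M_t}(p)=0\text{ for all } t \text{ and all } I\in\mathcal A_t\}.$$

Let $\mathcal D_t$ be the class of subsets of $M_t$ that are not in $\mathcal A_t$. For a descending class $\mathcal D$, let $\Lambda(\mathcal D)$ be the span of the functions of $x_J$, $J\in\mathcal D$. The constraints say that
$$\log p_{M_t}\in\Lambda(\mathcal D_t),\qquad t=1,\dots,s. \tag{1}$$
Hence $\mathcal M$ does not depend on the coding of the interactions, and it is invariant under permutations of the categories of each variable. It is semialgebraic, because (1) amounts to equalities between products of marginal probabilities.

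The statement $A\perp B\mid C$ corresponds to the marginal $A\cup B\cup C$ and the class of its subsets that meet both $A$ and $B$. So every conditional independence model is covered by Definition 1.

### 2.2. The mixed parameterization

**Lemma 1** (Barndorff-Nielsen, 1978, pp. 121–122). *Let $\mathcal D$ be a descending class of subsets of $V$. The map*
$$p\mapsto\big((p_J)_{J\in\mathcal D},\ (\lambda_I^V)_{I\notin\mathcal D}\big)$$
*is an analytic diffeomorphism from $\Pi$ onto the product of the range of its first component and $\bigoplus_{I\notin\mathcal D}W_I(\upsilon)$.*

### 2.3. Tangent cones and fixed point sets

We identify a tangent vector $\pi f$ at $\pi$ with its score $f$. The Fisher inner product is then that of $L^2(\pi)$.

**Lemma 2** (Chernoff, 1954; Drton, 2009b). *Let $\mathcal M\subseteq\Pi$ be semialgebraic and let $\pi\in\mathcal M$. Under multinomial sampling from $\pi$, the likelihood ratio statistic for $\mathcal M$ against $\Pi$ converges in distribution to the squared distance from a standard Gaussian vector in the score space to the tangent cone of $\mathcal M$ at $\pi$.*

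Call a set $Y$ *homologically Euclidean* at $y$ if the groups $H_*(Y,Y\setminus\{y\};\mathbb Z/2)$ are those of $(\mathbb R^m,\mathbb R^m\setminus\{0\})$ for some $m\ge0$. A topological manifold has this property at every point. Write $Y^H$ for the set of points of $Y$ fixed by a group $H$. The next lemma follows from theorems of Smith and Borel.

**Lemma 3.** *Let $G=(\mathbb Z/2)^k$, $k\geq1$, act orthogonally on a Euclidean space $T$. Let $Y\subseteq T$ be an invariant semialgebraic set which contains $0$, is closed in a neighbourhood of $0$, and is homologically Euclidean at $0$.*

*(i) For every subgroup $H$, the set $Y^H$ is homologically Euclidean at $0$.*

*(ii) If $Y$ contains a neighbourhood of $0$ in $T^H$ for every subgroup $H$ of index two, then $Y$ contains a neighbourhood of $0$ in $T$.*

## 3. Redundant and singular repetitions

### 3.1. Motivating examples

**Example 1.** Colombi and Forcina (2014) motivate their work with the following five models.

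1. $1\perp2\mid3$ and $1\perp2\mid34$.
2. $1\perp24$ and $2\perp4\mid13$.
3. $1\perp2\mid3$, $\ 1\perp3\mid4$ and $1\perp23\mid45$.
4. $1\perp2\mid34$, $\ 1\perp2\mid35$ and $1\perp2\mid345$.
5. The statements of model 4 together with $1\perp2\mid45$.

They report that the first two have singularities in the binary case, by results of Evans and of Drton (2009a). We shall see that none of the five is a topological manifold, whatever the numbers of categories.

**Example 2.** On seven variables consider the statements
$$\begin{array}{llllll}
1\perp4\mid3,&4\perp6\mid5,&3\perp6\mid7,&2\perp6\mid3,&2\perp4\mid6,&1\perp2\mid4,\\
1\perp7\mid3,&5\perp7\mid6,&3\perp5\mid4,&2\perp5\mid3,&2\perp7\mid5,&1\perp2\mid7.
\end{array}$$
The only repeated interaction is $12$. We shall see that this model is smooth everywhere when $X_3$ is binary, and is not a topological manifold otherwise.

### 3.2. Setting up the framework

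Let $\mathcal C=\bigcup_t\mathcal A_t$ be the class of *constrained* interactions. The other non-empty subsets of $V$ form the class $\mathcal F$ of *free* interactions. Put
$$z=\sum_{I\in\mathcal C}r_I,\qquad n=\sum_{I\in\mathcal F}r_I,\qquad T_\pi=\bigoplus_{I\in\mathcal F}W_I(\pi).$$
Thus $z$ counts each constrained interaction once, and $n+z=\dim\Pi$.

For each $I\in\mathcal C$ choose one marginal $M(I)$ in which $I$ is constrained. The components of $g=(\lambda_I^{M(I)})_{I\in\mathcal C}$ are the *retained* constraints, and the other constraints are *omitted*.

**Definition 2.** The repetitions in a list are *redundant* if, in some neighbourhood of $\upsilon$, the equation $g=0$ implies the omitted constraints.

**Lemma 4.** *Let $\pi\in\mathcal E$.*

*(i) The differential at $\pi$ of every constraint vanishes on $T_\pi$, and the differential of $g$ has rank $z$. At $\upsilon$, the differential of $\lambda_I^M$ is $Q_I$ for every $M\supseteq I$.*

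*(ii) If $I\in\mathcal F$ and $f\in W_I(\pi)$, then $\pi(1+\varepsilon f)\in\mathcal M$ for all small $\varepsilon$.*

The set where $g=0$ and $dg$ has rank $z$ is an analytic manifold of dimension $n$. It contains the connected set $\mathcal E$; let $\mathcal N$ be the connected component containing $\mathcal E$. The tangent space of $\mathcal N$ at $\pi\in\mathcal E$ is $T_\pi$, and $\mathcal M\subseteq\mathcal N$ near $\mathcal E$.

The omitted constraints are analytic functions on the connected manifold $\mathcal N$. Consequently,
$$\text{redundancy}\iff \mathcal N\subseteq\mathcal M\iff \mathcal M\text{ contains a non-empty open subset of }\mathcal N. \tag{2}$$

Finally, let $\pi^*$ be the product distribution with marginals
$$\pi_j^*=(2^{-1},2^{-2},\dots,2^{-r_j},2^{-r_j}).$$
For binary variables, $\pi^*=\upsilon$.

### 3.3. The main result

**Theorem 1.** *For any list and any numbers of categories, the following are equivalent.*

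*(a) The repetitions are redundant.*

*(b) Near every point of $\mathcal E$, the model is an analytic submanifold of dimension $n$.*

*(c) The model is smooth, of some dimension, at some point of $\mathcal E$.*

*(d) At some point of $\mathcal E$, the likelihood ratio statistic has a chi-squared limit with some number of degrees of freedom.*

*(e) Some neighbourhood of $\pi^*$ in the model is homeomorphic to a Euclidean space.*

*If these conditions hold, the limit in (d) is $\chi^2_z$ at every point of $\mathcal E$. If they fail, then at every point of $\mathcal E$ the limit is the sum of a $\chi^2_z$ variable and an independent, almost surely positive variable.*

In particular, redundancy does not depend on the choice of the marginals $M(I)$.

*Proof.* By (2), (a) implies (b). Clearly (b) implies (c) and (e). By Lemma 2 it also implies (d), with limit $\chi_z^2$. It remains to show that each of (c), (d) and (e) implies (a).

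**(c) implies (a).** Suppose that $\mathcal M$ is smooth at $\pi\in\mathcal E$. By Lemma 4(ii), its tangent space contains $W_I(\pi)$ for every $I\in\mathcal F$, and hence contains $T_\pi$. Near $\pi$ the model is therefore a submanifold of $\mathcal N$ of dimension $n$. It is open in $\mathcal N$, and (2) applies.

**(d) implies (a).** Assume that (a) fails. Fix $\pi\in\mathcal E$ and let $\mathcal K$ be the tangent cone of $\mathcal M$ at $\pi$. By Lemma 4,
$$\bigcup_{I\in\mathcal F}W_I(\pi)\subseteq \mathcal K\subseteq T_\pi .$$
Use the orthogonal projection of $p/\pi-1$ onto $T_\pi$ as a chart of $\mathcal N$ at $\pi$. By (2), some omitted constraint has a non-zero power series in this chart. Its homogeneous part of lowest degree vanishes on $\mathcal K$. Thus $\mathcal K$ is a closed subset of $T_\pi$ of Lebesgue measure zero.

By Lemma 2, the limit of the statistic is $\chi_z^2+D^2$ with independent summands, where $D$ is the distance from a standard Gaussian vector $Z\in T_\pi$ to $\mathcal K$. We have just shown that $D>0$ almost surely, which proves the last assertion of the theorem.

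Let $Z_I$ be the component of $Z$ in $W_I(\pi)$. Since $Z_I\in\mathcal K$,
$$D^2\le\|Z\|^2-\max_{I\in\mathcal F}\|Z_I\|^2\le(1-|\mathcal F|^{-1})\|Z\|^2 .$$
It follows that $E\exp(D^2/2)<\infty$. If the limit were $\chi_k^2$, we would have
$$E\exp(aD^2)=(1-2a)^{-(k-z)/2},\qquad 0<a<1/2 .$$
The left side exceeds one, so $k>z$. It stays bounded as $a\uparrow1/2$, so $k\le z$. This is a contradiction.

**(e) implies (a).** We prove the stronger claim that (a) holds whenever $\mathcal M$ is homologically Euclidean at $\pi^*$. We keep the list fixed and use induction on $\sum_jr_j$, allowing $r_j=0$. An interaction that contains a constant variable has dimension zero, and everything above remains valid. Let $U=\{j:r_j\ge1\}$. If $U$ is empty there is nothing to prove.

*Step 1: a group action.* For $j\in U$, let $\sigma_j$ exchange the last two categories of $X_j$. These maps generate a group $G\cong(\mathbb Z/2)^{U}$ which preserves $\pi^*$, $\mathcal M$ and each $W_I(\pi^*)$.

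Put $T=T_{\pi^*}$, and let $P(p)$ be the orthogonal projection of $p/\pi^*-1$ onto $T$. The map $P$ commutes with $G$. If $B$ is a sufficiently small open ball about $\pi^*$, then $\mathcal M\cap B\subseteq\mathcal N$, and $P$ maps $\mathcal N\cap B$ diffeomorphically onto a neighbourhood of $0$ in $T$.

Hence $Y=P(\mathcal M\cap B)$ satisfies the assumptions of Lemma 3. Since $P$ is injective on $\mathcal M\cap B$, it identifies $\mathcal M^H\cap B$ with $Y^H$ for every subgroup $H$. By (2), it suffices to show that $Y$ is a neighbourhood of $0$.

*Step 2: the fixed points of $\sigma_j$.* A distribution $p$ fixed by $\sigma_j$ is obtained from a unique distribution $p'$, in which $X_j$ has one category fewer, by splitting the last category into two equal parts. That is,
$$p(x)=p'(\varphi(x))\,a(x_j),$$
where $\varphi$ merges the two categories, and $a$ equals $1/2$ on them and $1$ elsewhere.

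If $j\notin M_t$, then $p_{M_t}=p'_{M_t}$. If $j\in M_t$, then
$$\log p_{M_t}=\log p'_{M_t}\circ\varphi+\log a(x_j).$$
Since $\{j\}\in\mathcal D_t$, condition (1) for $p'$ implies (1) for $p$. The converse follows by restricting to $x_j<r_j$.

So $\mathcal M^{\sigma_j}$ is a linear copy of the model of the same list on the smaller table. The distribution $\pi^*$ corresponds to the $\pi^*$ of that table. By Lemma 3(i) and the induction hypothesis, $\mathcal M^{\sigma_j}$ is smooth at $\pi^*$. By Lemma 4(ii), its tangent space contains $W_I(\pi^*)^{\sigma_j}$ for each $I\in\mathcal F$, and these spaces sum to $T^{\sigma_j}$. Therefore
$$Y\text{ contains a neighbourhood of }0\text{ in }T^{\sigma_j}\qquad\text{for every } j\in U. \tag{3}$$

*Step 3: the subgroups of index two.* These are
$$H_J=\Big\{\prod_{j\in K}\sigma_j:\ K\subseteq U,\ |K\cap J|\text{ even}\Big\},\qquad \emptyset\ne J\subseteq U .$$
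If $J\neq U$, then $H_J$ contains some $\sigma_j$. By (3), $Y$ then contains a neighbourhood of $0$ in $T^{H_J}$. For the same reason it contains a neighbourhood of $0$ in $T^G$.

Only $H_U$ remains. A function fixed by $H_U$ is the sum of a $G$-invariant function and a function whose sign is reversed by every $\sigma_j$. The latter is a multiple of
$$\chi(x)=\prod_{j\in U}\big(1_{\{x_j=r_j\}}-1_{\{x_j=r_j-1\}}\big)\in W_U(\pi^*).$$
If $U\in\mathcal C$, then $T^{H_U}=T^G$, which has already been dealt with.

If $U\in\mathcal F$, then $T^{H_U}=T^G\oplus\mathbb R\chi$. In this case, adding a small multiple of $\pi^*\chi$ to a point of $\mathcal M$ near $\pi^*$ gives another point of $\mathcal M$. Indeed, a marginal that does not contain $U$ is unchanged. In a marginal that contains $U$, no subset of $U$ is constrained, so all its constraints have dimension zero. Thus $Y$ contains a neighbourhood of $0$ in $T^{H_U}$ as well.

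Lemma 3(ii) now shows that $Y$ is a neighbourhood of $0$ in $T$. ∎

**Corollary 1.** *If a discrete conditional independence model is a connected topological manifold, its dimension is $n$ and its codimension is $z$.*

The theorem also shows how much must be given up when a singular model is replaced by a larger smooth one.

**Corollary 2.** *Let $\mathcal M$ be a conditional independence model and let $\pi\in\mathcal E$. Any model that contains $\mathcal M$ and is smooth at $\pi$ has codimension at most $z$ there. The bound is attained by keeping $z$ suitably chosen conditional log-odds ratios equal to zero. For binary variables, these are $z$ context specific independencies.*

*Proof.* By Lemma 4(ii), the tangent space of the larger model contains $T_\pi$. This gives the bound.

The constraints of $A\perp B\mid C$ are linearly equivalent to the vanishing of the log-odds ratios of all pairs in $A\times B$, given each configuration of the other variables in the marginal. By Lemma 4(i), the differentials of all these log-odds ratios have rank $z$ at $\pi$. Keep $z$ of them whose differentials are independent. ∎

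Thus the exchange made by Colombi and Forcina (2014), which releases one constraint for each duplicated parameter, cannot be improved on by any other smooth enlargement.

**Remark 1.** When (a) fails, the conclusion is global: the model is not homeomorphic to any manifold. When (a) holds, Theorem 1 asserts smoothness only along $\mathcal E$. For Gaussian models, smoothness at independence is known not to imply smoothness elsewhere (Drton and Xiao, 2010). Section 4 gives a class of discrete models for which it does.

### 3.4. The examples revisited

By Theorem 1, a single non-zero Taylor coefficient is enough to prove that a model is not a manifold.

**Lemma 5.** *Let $I$ be constrained in both $M$ and $N$. Suppose that $I$ is the symmetric difference of two free interactions $A$ and $B$, with $A\cup B\subseteq M$ and $A\cup B\not\subseteq N$. Then the repetitions are not redundant.*

**Example 1 (continued).** Let $M$ be the largest marginal and let $N$ be the marginal of the first statement. Lemma 5 applies with $(A,B)=(14,24)$ in model 1, with $(123,34)$ in model 2, and with $(15,25)$ in models 3, 4 and 5. So none of these models is a topological manifold.

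**Example 2 (continued).** Choose an orthonormal basis of the centred functions of each $X_j$, depending analytically on $p_j$. Let $R_{ij}=R_{ji}'$ be the $r_i\times r_j$ matrix of correlations between the bases for $X_i$ and $X_j$.

The interactions $\lambda_J^J$, $\emptyset\neq J\subseteq V$, form a smooth parameterization of $\Pi$ (Bergsma and Rudas, 2002, Theorem 2). Hence so do the one-way marginals, the matrices $R_{ij}$ with $i<j$, and the $\lambda_J^J$ with $|J|\ge3$. In these coordinates,
$$i\perp j\mid k\iff R_{ij}=R_{ik}R_{kj}\ \text{ and }\ \lambda_{ijk}^{ijk}=0 .$$
Indeed, the right side says that $p_{ijk}$ and $p_{ik}p_{jk}/p_k$ have the same two-way marginals and the same three-way interaction, and Lemma 1 applies.

The twelve statements involve twelve different triples. Put $L=R_{34}R_{45}R_{56}R_{67}R_{73}$. The first row of statements determines $R_{14},R_{46},R_{63},R_{62},R_{42}$ in turn, and then gives $R_{12}=R_{13}LR_{32}$. The second row determines $R_{17},R_{75},R_{53},R_{52},R_{72}$, and then gives $R_{12}=R_{13}L'R_{32}$. So the model is cut out of a manifold of dimension $n$ by the equation
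$$R_{13}(L-L')R_{32}=0, \tag{4}$$
which involves only free coordinates.

If $X_3$ is binary, then $L$ is a scalar. Equation (4) is void, and the model is smooth everywhere.

If $r_3\ge2$, take orthonormal vectors $u,v\in\mathbb R^{r_3}$. With arbitrarily small factors of rank one, we can make $L$ a non-zero multiple of $uv'$. We can also take $R_{13}\ne0$ with rows proportional to $u'$, and $R_{32}\neq0$ with columns proportional to $v$. Then (4) fails arbitrarily close to $\upsilon$. Hence (b) fails, and the model is not a topological manifold.

## 4. Recognizing smooth models from their marginals

Example 2 shows that no criterion based on the list alone can cover all cases. For a large class of lists, however, such a criterion exists.

### 4.1. Tree-like lists

Call a list *tree-like* if any two of the sets $\{t:j\in M_t\}$, $j\in V$, are disjoint or nested. Examples are all lists with two marginals, all lists with nested marginals, and all lists whose marginals consist of a common core together with disjoint further sets of variables. The log-linear model in each marginal is arbitrary.

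Consider two entries of a list, with marginals $M,N$ and unconstrained classes $\mathcal D,\mathcal D'$, and put $K=M\cap N$. The two-element sets in $\mathcal D$ are the edges of a graph on $M$, and those in $\mathcal D'$ are the edges of a graph on $N$.

A *block* is a connected component of $M\setminus N$ in the first graph, or of $N\setminus M$ in the second. Its *own class* is $\mathcal D$ in the first case and $\mathcal D'$ in the second. The *boundary* $\partial C\subseteq K$ of a block $C$ is its set of neighbours in the corresponding graph.

**Definition 3.** The two entries are *compatible* if no boundary of a block is constrained in both, that is, if $\partial C\in\mathcal D\cup\mathcal D'$ for every block $C$.

This weakens the collapsibility condition of Asmussen and Edwards (1983), which requires each boundary to lie in the block's own class.

Call a block *detachable* if its boundary lies in its own class, and *attached* otherwise. The *merger* of two compatible entries is the entry defined as follows. Its marginal $M^*$ is the union of $K$ and the attached blocks. Its unconstrained class $\mathcal D^*$ consists of $\mathcal D\cap\mathcal D'$ and, for each attached block, the sets in its own class that meet it.

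The class $\mathcal D^*$ contains all singletons of $M^*$, and it is descending. To see the latter, let $J\in\mathcal D^*$ meet an attached block $C$. Then $J\cap K$ lies in the own class of $C$. It also lies in the other class, because $J\cap K\subseteq\partial C$.

Two entries are *twins* if no variable of their blocks belongs to a third marginal. Every tree-like list with $s\ge2$ has twins. Indeed, add $\{1,\dots,s\}$ to the sets $\{t:j\in M_t\}$, and take a minimal member with at least two elements. Any two of its elements index twins. Replacing compatible twins by their merger leaves the list tree-like.

**Merging algorithm.** While the list has more than one entry, choose a pair of twins. If they are not compatible, stop and report failure. Otherwise replace them by their merger. Report success when one entry remains.

Let $\mathcal Q(S)$ be the set of tuples $(p_{M_1},\dots,p_{M_s})$ with $p\in\mathcal M$. Write $\cong$ for a bijection which, like its inverse, extends analytically to a neighbourhood. Lemma 1, applied to the class of all subsets of the $M_t$, gives
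$$\mathcal M\cong\mathcal Q(S)\times\mathbb R^k\quad\text{for some }k. \tag{5}$$

**Lemma 6.** *Consider a pair of twins in a list $S$.*

*(i) If they are not compatible, the repetitions in $S$ are not redundant.*

*(ii) If they are compatible and $S^*$ is the list obtained by merging them, then $\mathcal Q(S)\cong\mathcal Q(S^*)\times\mathbb R^l$ for some $l$. The uniform tuple for $S$ corresponds to the uniform tuple for $S^*$ paired with $0$.*

**Theorem 2.** *Let $S$ be tree-like, with any numbers of categories. If the merging algorithm succeeds, then $\mathcal M$ is an analytic submanifold of $\Pi$ diffeomorphic to $\mathbb R^n$. If it fails, then $\mathcal M$ is singular at every point of $\mathcal E$ and is not a topological manifold.*

*Proof.* For a single entry, $\mathcal Q$ is an ordinary log-linear model, so $\mathcal Q\cong\mathbb R^m$ for some $m$. If the algorithm succeeds, Lemma 6(ii) and (5) give $\mathcal M\cong\mathbb R^{m'}$ for some $m'$. Hence $\mathcal M$ is an embedded analytic submanifold, and $m'=n$ by Theorem 1.

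Being an analytic submanifold at a point is preserved by $\cong$, and by adding or removing a Euclidean factor. So, by (5), Lemma 6(ii) and Theorem 1, redundancy for $S$ implies redundancy for every list that the algorithm reaches. If the algorithm fails, Lemma 6(i) therefore shows that the repetitions in $S$ are not redundant. Theorem 1 completes the proof. ∎

In particular, a model on two marginals is smooth if and only if its two entries are compatible.

**Example 3.** In the marginal $12345$, impose $1\perp2\mid345$ and $5\perp34\mid12$. In the marginal $12346$, impose $3\perp4\mid126$ and $6\perp12\mid34$. The interaction $1234$ is constrained twice. Moreover, neither marginal can come first in a hierarchical assignment, because each contains a two-way interaction that is constrained only in the other.

The blocks are $5$, with boundary $12$, and $6$, with boundary $34$. Each boundary is constrained only once. Hence the model is smooth everywhere.

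### 4.2. The general case

For arbitrary marginals, compatibility characterizes the lists that remain smooth at independence whichever entries are deleted.

**Theorem 3.** *For any list, the following are equivalent: (i) every sublist defines a model that is smooth along $\mathcal E$; (ii) every two entries are compatible.*

*Proof.* Theorem 2, applied to pairs of entries, shows that (i) implies (ii). Condition (ii) passes to sublists, so for the converse it is enough to treat the whole list. Let $h$ be the vector of all its constraints.

Take $t\ne u$ and $I\in\mathcal A_t\cap\mathcal A_u$, and put $e=\lambda_I^{M_t}-\lambda_I^{M_u}$. Let $g^{tu}$ be a vector of retained constraints for this pair of entries. By Theorems 2 and 1, the equation $g^{tu}=0$ implies $e=0$ near $\upsilon$.

Since $g^{tu}$ is a submersion at $\upsilon$, we can write $e=A(p)g^{tu}$ with an analytic matrix $A$. By Lemma 4(i), the differential of $e$ at $\upsilon$ is zero, so $A(\upsilon)=0$. Hence, near $\upsilon$,
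$$\|e(p)\|\le c\,\|p-\upsilon\|\,\|h(p)\| .$$

Now suppose that $p$ satisfies the retained constraints of the whole list. Then each omitted constraint equals one of the differences $e(p)$. It follows that $\|h(p)\|\le c'\|p-\upsilon\|\,\|h(p)\|$, so $h(p)=0$ when $p$ is close to $\upsilon$. The repetitions are therefore redundant, and Theorem 1 applies. ∎

## Appendix

### Proofs of the Lemmas

**Proof of Lemma 3.** All homology has coefficients in $\mathbb Z/2$, and the empty set counts as a sphere of dimension $-1$. We use two classical results. Let $G=(\mathbb Z/2)^k$ act linearly, and let $L$ be a compact invariant semialgebraic set with the homology of a sphere.

- *Smith's theorem* (Bredon, 1972, Chapter III): for every subgroup $H$, the set $L^H$ has the homology of a sphere, say of dimension $m(H)-1$.
- *Borel's formula* (Borel, 1960, Chapter XIII): if $m-1$ is the corresponding dimension for $L$ itself, then
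$$m-m(G)=\sum_{[G:H]=2}\big(m(H)-m(G)\big). \tag{6}$$

Let $L$ be the intersection of $Y$ with the sphere of radius $\varepsilon$ about $0$. For all small $\varepsilon$, the part of $Y^H$ in the closed ball of radius $\varepsilon$ is homeomorphic to the cone over $L^H$, with vertex $0$ (Bochnak et al., 1998, Theorem 9.3.6). Hence
$$H_i(Y^H,Y^H\setminus\{0\})=\widetilde H_{i-1}(L^H).$$
Taking $H$ trivial shows that $L$ has the homology of a sphere. Smith's theorem then gives (i).

Under the assumption of (ii), $m(H)=\dim T^H$ for every $H$ of index two, and also for $H=G$. The space $T$ is the direct sum of $T^G$ and the eigenspaces of the non-trivial characters of $G$. The eigenspace of the character with kernel $H$ has dimension $\dim T^H-\dim T^G$. So (6) gives $m=\dim T$.

A proper compact semialgebraic subset of the sphere $S^{m-1}$ embeds in $\mathbb R^{m-1}$, and so has no reduced homology in degree $m-1$. Thus $L$ is the whole sphere. This holds for every small $\varepsilon$, which proves (ii). ∎

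**Proof of Lemma 4.** Write $p=\pi(1+\sum_{J\ne\emptyset}f_J)$ with $f_J\in W_J(\pi)$. Then
$$p_M=\pi_M\Big(1+\sum_{\emptyset\ne J\subseteq M}f_J\Big). \tag{7}$$
The projector $Q_I$ annihilates any function that does not depend on some variable of $I$. Therefore, at $\pi$,
$$d\lambda_I^M(f)=\sum_{I\subseteq J\subseteq M}Q_If_J .$$
At $\upsilon$ this equals $Q_If$. If $I\in\mathcal A_t$ and $M=M_t$, every $J$ in the sum is constrained, so the differential vanishes on $T_\pi$.

Among the functions of $x_I$, the kernel of $Q_I$ is spanned by those that omit a variable of $I$, and $W_I(\pi)$ is a complement of this kernel. So $Q_I$ maps $W_I(\pi)$ bijectively onto $W_I(\upsilon)$. If $\mathcal C$ is ordered by size, the restriction of $dg$ to $\bigoplus_{J\in\mathcal C}W_J(\pi)$ is thus block triangular with invertible diagonal blocks. This proves (i).

For (ii), let $p=\pi(1+\varepsilon f)$. If $I\not\subseteq M_t$, then $p_{M_t}=\pi_{M_t}$ by (7). If $I\subseteq M_t$, then $I\in\mathcal D_t$, and $\log p_{M_t}$ is a sum of main effects and a function of $x_I$. In both cases (1) holds. ∎

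**Proof of Lemma 5.** Suppose that the repetitions are redundant, and use (7) with $\pi=\upsilon$. The free components $f_J$ are local coordinates on $\mathcal M$. The constrained components are analytic functions of them which vanish to second order at zero.

Choose functions $\phi_j(x_j)$ with mean zero and variance one under $\upsilon$, and put $\phi_J=\prod_{j\in J}\phi_j$. Take $f_A=a\phi_A$ and $f_B=b\phi_B$, and set the other free components to zero. Since $I$ is the symmetric difference of $A$ and $B$, we have $Q_I(\phi_A\phi_B)=\phi_I$.

Let $\gamma$ be the coefficient of $ab$ in $f_I$, and expand the logarithm of (7) to second order. The coefficient of $ab$ is $\gamma-\phi_I$ in $\lambda_I^M$ and is $\gamma$ in $\lambda_I^N$. These cannot both vanish. ∎

**Proof of Lemma 6.** A set in the own class of a block $C$ that meets $C$ is contained in $C\cup\partial C$. Let $u_C$ be the sum of the interactions indexed by these sets, computed in the marginal that contains $C$. Put
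$$\psi_C=\log\sum_{x_C}\exp u_C ,$$
which is a function of $x_{\partial C}$. For $p\in\mathcal M$ we have $p(x_C\mid x_K)=\exp(u_C-\psi_C)$, and
$$\log p_K=f+\sum_{C\subseteq M}\psi_C=f'+\sum_{C\subseteq N}\psi_C , \tag{8}$$
where $f\in\Lambda(\mathcal D)$ and $f'\in\Lambda(\mathcal D')$ are functions of $x_K$.

*(i)* Let $C_0$ be a block whose boundary $B$ is constrained in both marginals, and suppose that the repetitions are redundant.

Because the entries are twins, all the interactions that make up the $u_C$ are free in $S$. By Lemma 4(i), the map $p\mapsto(u_C)_C$ is a submersion on $\mathcal M$ at $\upsilon$. So every sufficiently small $(u_C)_C$ is attained on $\mathcal M$.

Apply $Q_B$ to (8), taking $u_C=0$ for $C\ne C_0$. This gives $Q_B\psi_{C_0}=0$ for all small $u_{C_0}$. By analyticity, the same holds for all $u_{C_0}$.

Let $y_j=1_{\{x_j=1\}}$. Fix $c_0\in C_0$, and for each $b\in B$ choose a neighbour $c(b)\in C_0$. Consider the function
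$$\alpha y_{c_0}+\theta\sum_{b\in B}y_by_{c(b)}-\kappa\Big(\sum_{c\in C_0}1_{\{x_c\ge2\}}+\sum_{cc'}(y_c-y_{c'})^2\Big),$$
where the last sum runs over the edges within $C_0$. This function differs from a possible value of $u_{C_0}$ only by a constant and by main effects of variables in $B$. Those terms do not affect $Q_B\psi_{C_0}$, since $|B|\ge2$.

Let $\kappa\to\infty$. As $C_0$ is connected, only the configurations $x_{C_0}=(0,\dots,0)$ and $x_{C_0}=(1,\dots,1)$ survive. We obtain
$$Q_B\log\Big(1+\exp\big(\alpha+\theta\textstyle\sum_{b\in B}y_b\big)\Big)=0\qquad\text{for all }\alpha,\theta .$$
The alternating sum of this function over $x_B\in\{0,1\}^B$ is therefore zero. Divide by $\theta^{|B|}$ and let $\theta\to0$. It follows that the derivative of order $|B|$ of $\log(1+e^\alpha)$ vanishes identically. This is impossible, because that function is not a polynomial.

*(ii)* For $p\in\mathcal M$, put
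$$v=\log p_K-\sum_{C\text{ attached}}\psi_C .$$
The first expression in (8) gives
$$v=f+\sum_{C\subseteq M\text{ detachable}}\psi_C-\sum_{C\subseteq N\text{ attached}}\psi_C .$$
All the boundaries on the right belong to $\mathcal D$: those in the first sum by definition, and those in the second by compatibility. Thus $v\in\Lambda(\mathcal D)$. By symmetry $v\in\Lambda(\mathcal D')$, so $v\in\Lambda(\mathcal D\cap\mathcal D')$. Hence
$$q=p_K\prod_{C\text{ attached}}p(x_C\mid x_K)=\exp\Big(v+\sum_{C\text{ attached}}u_C\Big)$$
is a distribution on $M^*$ with $\log q\in\Lambda(\mathcal D^*)$. Map $(p_M,p_N)$ to $q$ together with the $u_C$ of the detachable blocks, and leave the other marginals unchanged.

Conversely, take any distribution $q$ with $\log q\in\Lambda(\mathcal D^*)$. It determines $v\in\Lambda(\mathcal D\cap\mathcal D')$ and the $u_C$ of the attached blocks. Choose the $u_C$ of the detachable blocks arbitrarily, and set
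$$p_M=q_K\prod_{C\subseteq M}\exp(u_C-\psi_C).$$
Then
$$\log p_M=v+\sum_{C\subseteq M}u_C+\sum_{C\subseteq N\text{ attached}}\psi_C-\sum_{C\subseteq M\text{ detachable}}\psi_C\ \in\ \Lambda(\mathcal D).$$
Define $p_N$ in the same way. The two constructions are inverse to each other and are given by analytic formulas. They match the uniform tuple for $S$ with the uniform tuple for $S^*$ paired with $0$.

Both constructions preserve the marginal on $K$, and the variables of the blocks occur in no other marginal. So if a tuple comes from a positive joint distribution, its image does too: keep the distribution of the variables outside the blocks, and multiply it by the conditional distributions $\exp(u_C-\psi_C)$. This proves (ii). ∎

## References

Asmussen, S., Edwards, D., 1983. Collapsibility and response variables in contingency tables. *Biometrika* 70, 567–578.

Barndorff-Nielsen, O.E., 1978. *Information and Exponential Families in Statistical Theory*. Wiley.

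Bergsma, W.P., Rudas, T., 2002. Marginal models for categorical data. *Ann. Statist.* 30, 140–159.

Bochnak, J., Coste, M., Roy, M.-F., 1998. *Real Algebraic Geometry*. Springer.

Borel, A., 1960. *Seminar on Transformation Groups*. Annals of Mathematics Studies 46, Princeton University Press.

Bredon, G.E., 1972. *Introduction to Compact Transformation Groups*. Academic Press.

Chernoff, H., 1954. On the distribution of the likelihood ratio. *Ann. Math. Statist.* 25, 573–578.

Colombi, R., Forcina, A., 2014. A class of smooth models satisfying marginal and context specific conditional independencies. *J. Multivariate Anal.* 126, 75–85. arXiv:1210.8050.

Drton, M., 2009a. Discrete chain graph models. *Bernoulli* 15, 736–753.

Drton, M., 2009b. Likelihood ratio tests and singularities. *Ann. Statist.* 37, 979–1012.

Drton, M., Xiao, H., 2010. Smoothness of Gaussian conditional independence models. *Contemp. Math.* 516, 155–177. arXiv:0910.5447.

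Evans, R.J., 2015. Smoothness of marginal log-linear parameterizations. *Electron. J. Stat.* 9, 475–491.

Evans, R.J., 2018. Margins of discrete Bayesian networks. *Ann. Statist.* 46, 2623–2656.

Forcina, A., 2012. Smoothness of conditional independence models for discrete data. *J. Multivariate Anal.* 106, 49–56.

Forcina, A., Lupparelli, M., Marchetti, G.M., 2010. Marginal parameterizations of discrete models defined by a set of conditional independencies. *J. Multivariate Anal.* 101, 2519–2527.

Ghosh, S., Vellaisamy, P., 2017. Marginal log-linear parameters and their collapsibility for categorical data. arXiv:1711.00680.

Nicolussi, F., Colombi, R., 2017. Type II chain graph models for categorical data: a smooth subclass. *Bernoulli* 23, 863–883.

Rudas, T., Bergsma, W.P., Németh, R., 2010. Marginal log-linear parameterization of conditional independence models. *Biometrika* 97, 1006–1012.
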